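# The Price of an Unknown Tolerance in ε-Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of collecting data for $\varepsilon$-best-arm identification before the tolerance $\varepsilon$ is chosen. When the risk $\delta$ is known, the cost vanishes at first order, uniformly over instances. We propose SL-TC$_\delta$, a Top Two sampling rule that never sees $\varepsilon$. For every instance, every $\varepsilon$ and every $\delta$, it certifies an $\varepsilon$-good arm within $(1+\alpha)T_\varepsilon\log(1/\delta)+C_\alpha T_\varepsilon\log(K+T_\varepsilon)+K+2$ expected samples. Here $T_\varepsilon$ is the optimal constant for Gaussian arms when $\varepsilon$ is known, and $\alpha>0$ is a parameter of the rule. We show that the best possible $C_\alpha$ is $e^{\Theta(1/\alpha)}$. When $\delta$ is also unknown, the optimal competitive ratio is an explicit constant $\rho_K=\log K+O(1)$, which we identify exactly for every number of arms $K$. Finally, for structured Gaussian bandits with known $\delta$, the optimal worst-case ratio is $e$, and linear bandits already require it.

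## 1 Introduction

The person who runs an experiment is often not the one who decides how precise its conclusion must be. A tolerance may be negotiated after the data are seen, tightened when more resources arrive, or set differently by several users of the same data. Optimal algorithms for approximate best-arm identification nevertheless take it as an input.

Jourdan, Degenne and Kaufmann [1] separate the slack $\varepsilon_0$ of their sampling rule EB-TC$_{\varepsilon_0}$ from the tolerance $\varepsilon$ of the stopping rule. Their sampling rule ignores $\delta$ and is asymptotically optimal when $\varepsilon=\varepsilon_0$. They report that too small a slack performs badly and that decreasing slacks are hard to tune. We ask whether one stream of samples can be optimal for all tolerances, and what is lost when it cannot.

**Notation and assumption.** There are $K\ge2$ arms with 1-sub-Gaussian rewards. "Gaussian" means Gaussian with unit variance. In the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_K$, with ties allowed, and we set $\Delta_i=\mu_1-\mu_i$. Arm $I_n$ is pulled at round $n$. Before that round, arm $i$ has $N_{n,i}$ pulls and empirical mean $\mu_{n,i}$. We write $L=\log(1/\delta)$. A *tolerance* is any $\varepsilon\ge0$ with $\Delta_2+\varepsilon>0$.

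**Performance criteria.** A stopping time $\tau$ and a recommendation $\hat\imath$ are $(\varepsilon,\delta)$-PAC if $\mathbb P(\tau<\infty,\ \Delta_{\hat\imath}>\varepsilon)\le\delta$ on every instance. Our lower bounds require this only on Gaussian instances. A sampling rule, possibly randomized, is

- *tolerance-free* if it may depend on $\delta$ but not on $\varepsilon$;
- *parameter-free* if it depends on neither.

The stopping rule may always depend on both.

**Fixed-confidence ε-best-arm identification.** For a positive vector $g=(g_2,\dots,g_K)$, let

$$T(g)=\min\Big\{\sum_{i=1}^Kx_i\ :\ x>0,\ \ \frac1{x_1}+\frac1{x_j}\le\frac{g_j^2}2\ \text{ for all }j\ge2\Big\},\tag{1}$$

and let $x(g)$ be the minimizer. Write $\Delta+\varepsilon=(\Delta_j+\varepsilon)_{j\ge2}$. The characteristic time is $T_\varepsilon=T_\varepsilon(\mu)=T(\Delta+\varepsilon)$.

**Lemma 1** ([2, 3]). *On a Gaussian instance, every family of $(\varepsilon,\delta)$-PAC algorithms satisfies $\liminf_{\delta\to0}\mathbb E[\tau]/L\ge T_\varepsilon$.*

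The algorithms of [1, 2, 3] attain this bound for one prescribed $\varepsilon$. The sampling rules of LUCB [5] and UGapE [6] are tolerance-free, but their guarantees do not have the optimal constant.

The closest earlier result is Theorem 4.3 of [7], on the certification of robot policies. It assumes a unique best policy and optimal designs that are monotone in the tolerance. It shows that a rule which knows $\delta$, and stays below the design of its working tolerance, is then asymptotically optimal across tolerances among rules using the same confidence sets. It also gives a converse for rules that ignore $\delta$. The qualitative distinction between our two classes of rules, and the role of monotonicity, therefore appear in [7]. Here we prove monotonicity for (1), obtain bounds that are uniform over instances, and compute the exact loss when $\delta$ is unknown or monotonicity fails.

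### 1.1 Contributions

- The tolerance-free rule SL-TC$_\delta$ satisfies a finite-confidence bound with leading constant arbitrarily close to $T_\varepsilon$, for all $\varepsilon$ (Theorem 1). The bound depends on the instance only through $K$ and $T_\varepsilon$, and it allows several best arms.
- Its uniform relative excess, of order $1/\log\log(1/\delta)$, cannot be improved by any tolerance-free rule (Theorem 2).
- The optimal competitive ratio of parameter-free rules is exactly $\rho_K=\log K+O(1)$ (Theorem 3).
- Over structured Gaussian problems, the optimal ratio of tolerance-free rules is exactly $e$ (Theorem 4).

## 2 Tolerance-free Top Two sampling rule

**Certificates.** Let $\sigma_n(i,j)=\sqrt{2(1/N_{n,i}+1/N_{n,j})}$. Given a threshold $c_n$, the *certificate* of arm $i$ is

$$U_n(i)=\max_{j\ne i}\big\{\mu_{n,j}-\mu_{n,i}+\sqrt{c_n}\,\sigma_n(i,j)\big\}.$$

It is an upper confidence bound on the gap of arm $i$, as in [6, 12].

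### 2.1 Sampling rule

A Top Two rule [8] pulls either a leader $B_n$ or a challenger $C_n$. Ours combines a Sticky Leader (SL) with a Transportation Cost (TC) challenger. For $y>\max_j2/g_j^2$, define

$$\psi_g(y)=\sum_j\big(yg_j^2/2-1\big)^{-2}.$$

> **Figure 1: SL-TC$_\delta$.**
>
> **Input:** $\delta\in(0,1)$ and $\gamma\in(0,1/22]$. Set $c_n=L+175\gamma^{-6}\log n$. Pull each arm once. Then, at each round $n>K$:
>
> 1. If $n=K+1$, or if $\max_i\mu_{n,i}-\mu_{n,B_{n-1}}>\kappa\,U_n(B_{n-1})_+$, start a new *reign*. That is, choose $B_n\in\arg\max_i\mu_{n,i}$ and draw a fresh $\kappa$ with $\log\kappa$ uniform on $[\log\gamma^2,\log\gamma]$. Otherwise set $B_n=B_{n-1}$.
> 2. Set $u_n=U_n(B_n)$, and let $C_n$ attain the maximum that defines it. For $j\ne B_n$, set $g_{n,j}=\mu_{n,B_n}-\mu_{n,j}+u_n$.
> 3. Pull $B_n$ if $\psi_{g_n}(N_{n,B_n}/c_n)>1$, and pull $C_n$ otherwise.

We have $g_{n,j}\ge\sqrt{c_n}\,\sigma_n(B_n,j)$, with equality at $j=C_n$. Hence step 3 is well defined, and $C_n$ is the TC challenger of [1] with slack $u_n$. The slack is thus the tolerance that the data currently certify. Each round costs $O(K)$ operations.

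Step 3 is a variant of the balance tests of [10, 11]. Unlike a test on the raw counts, it is not misled by former leaders with many pulls. Keeping a fixed answer among nearly tied arms follows Sticky Track-and-Stop [2]. The log-uniform randomization is borrowed from online bidding [19].

### 2.2 Stopping rule

We use the generalized likelihood ratio stopping rule [3], written as

$$\tau_{\varepsilon,\delta}=\inf\{n>K:\ \min_iU_n(i)\le\varepsilon\},\tag{2}$$

and we recommend an arm attaining the minimum.

**Lemma 2.** *Let $c_n\ge L+7\log n$. For any sampling rule, with probability at least $1-\delta$, we have $\Delta_i\le U_n(i)_+$ for all $i$ and all $n>K$.*

So (2) is $(\varepsilon,\delta)$-PAC, and its conclusion remains valid if $\varepsilon$ is chosen from the data.

## 3 Fixed-confidence theoretical guarantees

**Theorem 1.** *Let $\beta=1225\gamma^{-6}$. For all $K$, all 1-sub-Gaussian instances, all $\delta\in(0,1)$ and all tolerances $\varepsilon$, SL-TC$_\delta$ satisfies*

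$$\mathbb E[\tau_{\varepsilon,\delta}]\le\Big(1+\frac{13}{\log(1/\gamma)}\Big)T_\varepsilon L+2\beta T_\varepsilon\log\big(K+2+(6L+\beta)T_\varepsilon\big)+K+2.$$

*In particular, for $\alpha\in(0,1]$ and $\gamma=e^{-26/\alpha}$,*

$$\mathbb E[\tau_{\varepsilon,\delta}]\le(1+\alpha)\,T_\varepsilon\log(1/\delta)+C_\alpha T_\varepsilon\log(K+T_\varepsilon)+K+2,\tag{3}$$

*where $C_\alpha\le e^{C/\alpha}$ for an absolute constant $C$.*

Letting $\gamma$ vanish with $\delta$ gives a rule whose only input is $\delta$. It also delivers the smallest possible certified simple regret at every budget of order $L$.

**Corollary 1.** *Run SL-TC$_\delta$ with $\gamma=\min\{1/22,L^{-1/12}\}$, and let $\delta\to0$.*

*(a) For every instance and every tolerance, $\limsup\mathbb E[\tau_{\varepsilon,\delta}]/L\le T_\varepsilon$. Moreover, $\mathbb E[\tau_{\varepsilon,\delta}]\le(1+O(1/\log L))\,T_\varepsilon L$ uniformly over all $K$, instances and tolerances with $K\le T_\varepsilon\le\exp(L^{1/3})$.*

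*(b) Fix a Gaussian instance and $b>0$. Let $n=\lfloor bL\rfloor$ and $\varepsilon_b=\inf\{\varepsilon>0:T_\varepsilon\le b\}$. Then $\min_{K<t\le n}\min_iU_t(i)_+\to\varepsilon_b$ in probability. Conversely, consider any procedure that uses fewer than $n$ samples and returns an arm with a level-$(1-\delta)$ upper confidence bound on its gap. For $0<\varepsilon<\varepsilon_b$, that bound exceeds $\varepsilon$ with probability tending to one.*

The slow rate in (a) and the exponential size of $C_\alpha$ are both unavoidable.

**Theorem 2.** *There is an absolute $a>0$ such that the following holds for $K=3$ and all small $\delta$. For every tolerance-free sampling rule and every family of $(\varepsilon,\delta)$-PAC stopping rules $\tau_\varepsilon$, some Gaussian instance and some $\varepsilon\in[0,1]$ satisfy $3\le T_\varepsilon\le12L^2$ and*

$$\mathbb E[\tau_\varepsilon]\ge\Big(1+\frac a{\log\log(1/\delta)}\Big)T_\varepsilon\log(1/\delta).$$

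*Consequently, as $\alpha\to0$, a tolerance-free rule can satisfy (3) only if $C_\alpha\ge e^{\Omega(1/\alpha)}$.*

The reason is as follows. To be optimal at coarse tolerances, a rule must favor one arm before it can know which arm is best. It may later have to change its favorite, and no allocation along the way is optimal. Randomization can spread this loss over only $O(\log L)$ scales of tolerance.

**Comparison with existing upper bounds.**

- The asymptotic optimality result of [1] requires $\varepsilon=\varepsilon_0$ and a unique best arm. Its finite-confidence bound has leading constant $2m\,T_{\varepsilon_0,1/2}$. Here $m$ is the number of best arms, and $T_{\varepsilon_0,1/2}\ge T_{\varepsilon_0}$ is the characteristic time when the leader receives half of the samples.
- The optimal Top Two rules of [9, 10] are analyzed asymptotically at $\varepsilon=0$.
- Finite-confidence bounds with sharp leading constants are known for one prescribed task. See [13] for Sticky Track-and-Stop and [14] for a Bernoulli Top Two rule with a fixed leader proportion.
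- At $\varepsilon=0$, the gap-entropy bound of [15] has a better $\delta$-independent term than ours, but it is optimal only up to a constant factor.

**Key technical tool.** The optimal proportions vary widely with $\varepsilon$. The optimal *counts*, however, are nested.

**Lemma 3.** *For every positive vector $g$ and every $h\ge0$, we have $x(g+h\mathbf 1)\le x(g)$ coordinatewise.*

Monotonicity of the feasible set is not enough for this, since a smaller tolerance calls for more pulls of the leader, and those can replace pulls of a challenger. We show that SL-TC$_\delta$ pulls an arm only while its count is approximately below the optimal count for tolerance $u_n$. By Lemma 3, such a pull is also needed at every smaller tolerance. Only the pulls of former leaders can be wasted, and the random $\kappa$ makes that waste small in expectation.

## 4 Beyond a known confidence and unstructured arms

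**Unknown confidence.** Let $s_k=(1+\sqrt{k-1})^2$ and

$$\rho_K=\min\Big\{\sum_{k=1}^Kx_k\ :\ x>0,\ \ \frac1{x_1}+\frac1{x_k}\le s_k\ \text{ for }k=2,\dots,K\Big\}.\tag{4}$$

Then $\rho_2=1$ and $\rho_3\approx1.26$. The constraints give $x_k\ge1/s_k$, and choosing $x_1=1/2$ gives

$$\sum_{k=2}^K\frac1{s_k}\le\rho_K\le\frac12+\sum_{k=2}^K\frac1k .$$

Hence $\rho_K=\log K+O(1)$. Let $v_1\ge\dots\ge v_K>0$ be the minimizer of (4) divided by $\rho_K$.

The *rank rule* pulls each arm once and maintains a ranking $\pi(1),\dots,\pi(K)$ of the arms, initially arbitrary. At each round $n>K$:

1. It replaces $\pi$ by the decreasing order of the empirical means if some $k<l$ satisfy
$$\mu_{n,\pi(l)}-\mu_{n,\pi(k)}>\sqrt{7\log n}\ \sigma_n(\pi(k),\pi(l)).$$
2. It pulls an arm $\pi(k)$ that minimizes $N_{n,\pi(k)}/v_k$.

This rule is parameter-free.

**Theorem 3.** *(a) Combine the rank rule with (2) and $c_n=L+7\log n$. For every instance and every tolerance, $\limsup_{\delta\to0}\mathbb E[\tau_{\varepsilon,\delta}]/L\le\rho_KT_\varepsilon$.*

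*(b) Let $R<\rho_K$. For every parameter-free sampling rule, there are a Gaussian instance and $\varepsilon>0$ such that every family of $(\varepsilon,\delta)$-PAC stopping rules has $\limsup_{\delta\to0}\mathbb E[\tau]/L>R\,T_\varepsilon$.*

Part (b) covers EB-TC$_{\varepsilon_0}$ with any fixed, time-varying or data-driven slack that ignores $\varepsilon$ and $\delta$. Together with [1] and Corollary 1, it shows that knowing either one of $\varepsilon$ and $\delta$ suffices for asymptotic optimality, while knowing neither costs exactly $\rho_K$. Nearly harmonic rank weights are familiar from fixed-budget identification [16, 17], where a factor of order $\log K$ is also necessary [18].

**Structured bandits.** Let the mean vector of $K$ Gaussian arms belong to a known set $\mathcal M\subseteq\mathbb R^K$. There are finitely many answers, and answer $i$ is $\varepsilon$-correct if a known loss satisfies $\ell(i,\mu)\le\varepsilon$. For $w$ in the simplex, write $\|y\|_w^2=\sum_aw_ay_a^2$. The characteristic time of [2] is given by

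$$\frac2{T_\varepsilon(\mu)}=\max_{w,i}d_\varepsilon(\mu,w,i)^2,\qquad d_\varepsilon(y,w,i)=\inf\{\|y-\lambda\|_w:\lambda\in\mathcal M,\ \ell(i,\lambda)>\varepsilon\}.$$

A tolerance-free rule with PAC stopping rules has *ratio $R$ at $\mu$* if $\limsup_{\delta\to0}\mathbb E[\tau_{\varepsilon,\delta}]/L\le R\,T_\varepsilon(\mu)$ whenever $0<T_\varepsilon(\mu)<\infty$.

**Theorem 4.** *(a) Every such problem has a tolerance-free rule with ratio $e$ at every $\mu\in\mathcal M$.*

*(b) For every $R<e$, there is an instance of $\varepsilon$-best-arm identification in a finite-armed linear bandit at which no tolerance-free rule has ratio $R$.*

The constant $e$ is that of randomized online bidding [19]. Part (a) adapts the randomized doubling strategy for that problem, and part (b) embeds online bidding in a linear bandit.

## 5 Perspectives

An unknown tolerance costs a factor $1$ for unstructured Gaussian arms, a factor $\rho_K$ if the confidence is also unknown, and a factor $e$ in the worst structured problem. Our numerical constants are large and have not been optimized, and we report no experiments.

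Several questions remain. We do not know the price for Bernoulli arms, since the proof of Lemma 3 uses the Gaussian form of (1). The factor $\log(K+T_\varepsilon)$ in (3) might be replaced by a gap entropy. Theorems 3 and 4 are asymptotic, and finite-confidence versions with the same constants are open.

## References

1. M. Jourdan, R. Degenne, E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023.
2. R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
3. A. Garivier, E. Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. Sequential Analysis, 2021.
4. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
5. S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.
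6. V. Gabillon, M. Ghavamzadeh, A. Lazaric. Best arm identification: a unified approach to fixed budget and fixed confidence. NeurIPS, 2012.
7. Ranking is not deciding: anytime regret guarantees for robot policy deployment. arXiv:2612.13815, 2026.
8. D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
9. W. You, C. Qin, Z. Wang, S. Yang. Information-directed selection for top-two algorithms. COLT, 2023.
10. A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. NeurIPS, 2024.
11. D. Shin, M. Broadie, A. Zeevi. Tractable sampling strategies for ordinal optimization. Operations Research, 2018.
12. L. Xu, J. Honda, M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. AISTATS, 2018.
13. R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv preprint, 2025.
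14. N. Nguyen, T. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
15. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
16. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
17. Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: stochastic and adversarial best-arm identification. COLT, 2018.
18. A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
19. M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. Algorithmica, 2008.
20. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

## A Outline

Appendix B studies (1) and proves Lemma 3. Appendix C proves Lemma 2, and Appendix D proves Theorem 1. Appendix E proves Corollary 1 and Theorem 2. Appendices F and G prove Theorems 3 and 4.

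## B Characteristic times

We first recall the solution of (1), known from [4]. For fixed $x_1=y$, it is optimal to make every constraint tight. The resulting objective has derivative $1-\psi_g(y)$, and $\psi_g$ decreases from $\infty$ to $0$. So the minimizer $x=x(g)$ is unique and satisfies

$$\psi_g(x_1)=1,\qquad\frac1{x_1}+\frac1{x_j}=\frac{g_j^2}2,\qquad x_1^2=\sum_{j\ge2}x_j^2.\tag{5}$$

In particular, for $j,k\ge2$, we have $x_j\le x_1$ and $x_j\le4/g_j^2$, and $g_j\ge g_k$ implies $x_j\le x_k$.

The function $\psi_g(y)$ decreases in each $g_j$, and $\psi_{ag}(y)=\psi_g(a^2y)$. Therefore

$$g'\ge ag\ \Rightarrow\ x_1(g')\le x_1(g)/a^2,\qquad g'\le bg\ \Rightarrow\ x_1(g')\ge x_1(g)/b^2.\tag{6}$$

For $x=x(\Delta+\varepsilon)$ and $k\ge2$, the Cauchy–Schwarz inequality gives $(x_1+(k-1)x_k)(1/x_1+1/x_k)\ge s_k$. Hence

$$T_\varepsilon\ge\frac{2s_k}{(\Delta_k+\varepsilon)^2},\qquad\text{and in particular}\qquad T_\varepsilon\ge\frac8{(\Delta_2+\varepsilon)^2}.\tag{7}$$

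**Proof of Lemma 3.** Let $g'=g+h\mathbf 1$, $r=\sqrt{2/x_1(g)}$ and $r'=\sqrt{2/x_1(g')}$. By (5), $r<\min_jg_j$, so $g\le g'\le(1+h/r)g$. By (6), $r\le r'\le r+h$. The first inequality is the claim for $x_1$. For $j\ge2$, the second gives

$$\frac2{x_j(g')}=(g_j+h)^2-r'^2\ge(g_j+h)^2-(r+h)^2\ge g_j^2-r^2=\frac2{x_j(g)}.\qquad\square$$

**Lemma 4.** *If $ag\le g'\le bg$ with $a>0$ and $2a^2>b^2$, then $x(g')\le x(g)/(2a^2-b^2)$.*

*Proof.* Write $x=x(g)$. For the first coordinate, use (6) and $2a^2-b^2\le a^2$. For $j\ge2$, equations (5) and (6) together with $x_j\le x_1$ give

$$\frac1{x_j(g')}\ge a^2\Big(\frac1{x_1}+\frac1{x_j}\Big)-\frac{b^2}{x_1}\ge\frac{2a^2-b^2}{x_j}.\qquad\square$$

## C Concentration results

For $n>K$, let $\mathcal E_n(z)$ be the event that, for all $i\ne j$,

$$|(\mu_{n,i}-\mu_{n,j})-(\mu_i-\mu_j)|\le\sqrt z\,\sigma_n(i,j).$$

Apply the sub-Gaussian tail bound to the averages of the first $p$ rewards of arm $i$ and the first $p'$ rewards of arm $j$. A union bound over ordered pairs $(i,j)$ and over $p,p'\le n$ gives $\mathbb P(\mathcal E_n(z)^c)\le n^4e^{-z}$, for any sampling rule.

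**Proof of Lemma 2.** With probability at least $1-\delta\sum_{n\ge3}n^{-3}\ge1-\delta$, all the events $\mathcal E_n(c_n)$ hold. Then, for $i\ne1$, the term $j=1$ in $U_n(i)$ is at least $\Delta_i$. $\square$

Let $n_0$ be the smallest integer above $K$ such that $\mathcal E_n(7\log n)$ holds for all $n\ge n_0$. Then

$$\mathbb E[n_0-K-1]\le\sum_{n>K}(n-K)\,n^{-3}\le1.\tag{8}$$

## D Non-asymptotic analysis

Fix a tolerance $\varepsilon$. Write $\tau=\tau_{\varepsilon,\delta}$, $T=T_\varepsilon$, $\Lambda=\log(1/\gamma)$ and $\eta=\gamma^3/5$. Then $\eta^2c_n\ge7\log n$, and $\eta\le\gamma\kappa/5$ for every possible $\kappa$. At rounds $K<n<\tau$, all certificates exceed $\varepsilon\ge0$.

Let $n\ge n_0$, let $i$ be any arm, and set $u=U_n(i)$ and $\hat g_j=\mu_{n,i}-\mu_{n,j}+u$. Since $\hat g_j\ge\sqrt{c_n}\,\sigma_n(i,j)$, the event $\mathcal E_n(7\log n)$ gives the relative error bound

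$$(1-\eta)\hat g_j\ \le\ \Delta_j-\Delta_i+u\ \le\ (1+\eta)\hat g_j\qquad(j\ne i).\tag{9}$$

### D.1 The leader

**Lemma 5.** *Let $n_0\le n<\tau$.*

*(a) If round $n$ belongs to a reign with threshold $\kappa$, then $\Delta_{B_n}\le6\kappa u_n/5$.*

*(b) If a reign with leader $i$ and threshold $\kappa$ is replaced at round $n$, then $\Delta_i>4\kappa\varepsilon/5$ and $\Delta_{B_n}\le\gamma\Delta_i/2$.*

*Proof.* (a) Either $B_n$ is an empirical best arm, or it survived the test of step 1. In both cases $g_{n,j}\ge(1-\kappa)u_n$ for all $j\ne B_n$. If $B_n\ne1$, then (9) with $j=1$ gives

$$u_n-\Delta_{B_n}\ge(1-\eta)(1-\kappa)u_n\ge(1-6\kappa/5)u_n.$$

(b) Use (9) for arm $i$, and let $b=B_n$. The test of step 1 gives $b\ne i$ and $\hat g_b<(1-\kappa)u$. Hence

$$\Delta_b-\Delta_i+u\le(1+\eta)(1-\kappa)u\le(1-4\kappa/5)u.$$

So $\Delta_i\ge4\kappa u/5>4\kappa\varepsilon/5$, and in particular $i\ne1$. Since $b$ is an empirical best arm, $\hat g_1\ge\hat g_b$. Subtracting (9) for $j=1$ from (9) for $j=b$ gives

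$$\Delta_b\le(1+\eta)\hat g_b-(1-\eta)\hat g_1\le2\eta u\le\gamma\Delta_i/2.\qquad\square$$

### D.2 The pulled arm is under-sampled

Let $\theta=1/(1-11\gamma)$, so that $\theta\le1+22\gamma\le2$. Let $\pi_n$ be the permutation that exchanges $1$ and $B_n$.

**Lemma 6.** *For $n_0\le n<\tau$, we have $N_{n,I_n}\le\theta c_n\,x_{\pi_n(I_n)}(\Delta+u_n)$.*

*Proof.* Write $B=B_n$, $C=C_n$ and $u=u_n$. Let $g'=(g_{n,\pi_n(j)})_{j\ge2}$ and $x'=x(g')$.

If $B$ is pulled, then $\psi_{g'}(N_{n,B}/c_n)>1$, so $N_{n,B}<c_nx'_1$. Otherwise $N_{n,B}\ge c_nx'_1$, and

$$\frac{c_n}{N_{n,C}}=\frac{g_{n,C}^2}2-\frac{c_n}{N_{n,B}}\ge\frac{g_{n,C}^2}2-\frac1{x'_1}=\frac1{x'_{\pi_n(C)}}.$$

In both cases $N_{n,I_n}\le c_nx'_{\pi_n(I_n)}$.

It remains to compare $g'$ with $\Delta+u$. For $j\ge2$, the quantity $\Delta_{\pi_n(j)}-\Delta_B+u$ equals $\Delta_j+u-\Delta_B$ if $j\ne B$, and $\Delta_j+u-2\Delta_B$ if $j=B$. By Lemma 5(a), it lies between $(1-12\gamma/5)(\Delta_j+u)$ and $\Delta_j+u$. With (9) and $\eta\le\gamma/5$, this gives

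$$(1-13\gamma/5)(\Delta+u)\le g'\le(1+\gamma/4)(\Delta+u).$$

Lemma 4 concludes, because $2(1-13\gamma/5)^2-(1+\gamma/4)^2\ge1-11\gamma$. $\square$

### D.3 The cost of former leaders

Give a reign with leader $i$ and threshold $\kappa$ the weight $X=\kappa/\Delta_i$ if $\Delta_i>4\kappa\varepsilon/5$, and $X=0$ otherwise. For every positive gap $d$, we have $d\ge\Delta_2$, so (7) gives

$$f(d):=\min\Big\{\frac\gamma d,\frac5{4\varepsilon}\Big\}\le\frac{\gamma+5/4}{d+\varepsilon}\le\frac{\sqrt T}2.\tag{10}$$

A nonzero weight is at most $f(\Delta_i)$, so every weight is at most $\sqrt T/2$. Let $S$ be the total weight of the reigns that start before round $\tau$.

**Lemma 7.** $\mathbb E[S]\le2\sqrt T/\Lambda$.

*Proof.* Whether a reign starts at a round $n<\tau$, and which arm leads it, are determined before its $\kappa$ is drawn. The density of $\kappa$ is $1/(\Lambda\kappa)$ on $[\gamma^2,\gamma]$. If the leader has gap $d$, the conditional expectation of $X$ is therefore zero when $d\le4\gamma^2\varepsilon/5$, and at most $f(d)/\Lambda$ otherwise. It suffices to bound the expected sum of these conditional expectations.

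At most $n_0-K-1$ reigns start before $n_0$. By (8) and (10), they contribute at most $\sqrt T/(2\Lambda)$.

Among the reigns starting in $[n_0,\tau)$, list the gaps above $4\gamma^2\varepsilon/5$ as $d_1<d_2<\cdots$. Lemma 5(b) gives $d_{k+1}\ge2d_k/\gamma$. In particular $d_2>8\gamma\varepsilon/5$, so $f(d_k)=\gamma/d_k$ for $k\ge2$. Thus

$$\sum_kf(d_k)\le f(d_1)+2f(d_2)\le3\sqrt T/2.\qquad\square$$

**Lemma 8.** *Every integer $1\le m\le\tau$ satisfies $m\le n_0+Ac_m$, where*

$$A=\theta\Big(T+\tfrac{12}5\sqrt T\,\min\{S,\sqrt T\}\Big).$$

*Proof.* Assume $m>n_0$, and consider the rounds $n_0\le n<m$. Let $b=B_{m-1}$, let $\pi$ exchange $1$ and $b$, and let $x=x(\Delta+\varepsilon)$. By Lemma 5(b), $\Delta_{B_n}\ge\Delta_b$ at all these rounds. By Lemma 3, $x(\Delta+u_n)\le x$. We apply Lemma 6 to the pulled arm $i$.

- **If $i=b$,** then $N_{n,i}\le\theta c_mx_1=\theta c_mx_{\pi(i)}$, since $x_1$ is the largest coordinate.
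- **If $i\ne b$ is the challenger,** then $N_{n,i}\le\theta c_mx_{\pi(i)}$. Indeed $\pi_n(i)=\pi(i)=i$ when $i\ne1$, and $x_{B_n}\le x_b$ when $i=1$.
- **If $i\ne b$ is the leader,** then its reign is replaced before round $m$, so its weight is $X=\kappa/\Delta_i$ by Lemma 5(b). By (5), $x_1(\Delta+u_n)^2\le4T/u_n^2$. Lemma 5(a) then gives $N_{n,i}\le\theta c_m\cdot\frac{12}5\sqrt T\,X$.

Counts start at one, so an arm that is pulled only while its count is at most $y$ is pulled at most $y$ times. Summing over the arms,

$$m-n_0\le\theta c_m\big(T+\tfrac{12}5\sqrt T\,S'\big),$$

where $S'\le S$ is the total weight of the reigns replaced at rounds in $(n_0,m)$.

Two consecutive such reigns, with gaps $d,d'$ and weights $X,X'$, satisfy $X\le\gamma/d\le\gamma^2/(2d')\le X'/2$. Hence also $S'\le\sqrt T$. $\square$

### D.4 Proof of Theorem 1

We have $A\le7T$. Since $22\gamma\Lambda\le\log22$, Lemma 7 gives

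$$\mathbb E[A]\le\big(1+22\gamma+9.6/\Lambda\big)T\le(1+13/\Lambda)T.$$

Apply Lemma 8 to $m=\min\{\tau,M\}$ for an integer $M\ge1$, and let $y=\mathbb E[m]$. By (8) and Jensen's inequality,

$$y\le P+Q\log y,\qquad P=K+2+(1+13/\Lambda)TL,\qquad Q=\beta T.$$

From $\log y\le\sqrt y$ we get $\sqrt y\le Q+\sqrt P\le P+Q$. Therefore $y\le P+2Q\log(P+Q)$. Letting $M\to\infty$ and using $1+13/\Lambda\le6$ proves the first bound.

For (3), note that $13/\Lambda=\alpha/2$ and $K+2+(6L+\beta)T\le\beta(1+L)(K+T)$. Moreover,

$$2\beta\log(1+L)\le2\beta\sqrt L\le\alpha L/2+2\beta^2/\alpha.$$

Since $\log(K+T)\ge\log2$, inequality (3) holds with $C_\alpha=O(\beta^2/\alpha)\le e^{C/\alpha}$. $\square$

## E Lower bounds

### E.1 Information at the stopping time

For a vector of counts $N\ge0$, define

$$G_\varepsilon(N,i)=\min_{j\ne i}\frac{(\mu_i-\mu_j+\varepsilon)_+^2}{2(1/N_i+1/N_j)},\qquad J_\varepsilon(N)=G_\varepsilon(N,1),$$

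with value $0$ if a count vanishes. The function $J_\varepsilon$ is continuous, concave, nondecreasing and homogeneous of degree one. Its maximum on the simplex is $1/T_\varepsilon$.

Let $N^\downarrow$ be the decreasing rearrangement of $N$. For every $i$,

$$G_\varepsilon(N,i)\le J_\varepsilon(N^\downarrow)\le\frac1{T_\varepsilon}\sum_aN_a.\tag{11}$$

To see the first inequality, fix $k\ge2$. Some $l\le k$ has $N_l\le N^\downarrow_k$. Take $j=l$ if $l\ne i$, and any other $j\le k$ if $l=i$. Then $\mu_i-\mu_j\le\Delta_k$ and $1/N_i+1/N_j\ge1/N^\downarrow_1+1/N^\downarrow_k$.

The next lemma is a quantitative form of the change-of-measure argument of [2, 3].

**Lemma 9.** *Fix $K$ and $M>0$, and let $D=\Delta_K+\varepsilon$. As $\delta\to0$, uniformly over Gaussian instances, tolerances, sampling rules and $(\varepsilon,\delta)$-PAC pairs $(\tau,\hat\imath)$,*

$$\mathbb P\big(\tau\le ML/D^2,\ \ G_\varepsilon(N_\tau,\hat\imath)\le L-L^{2/3}\big)=O(L^{-1/3}).$$

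*Proof.* Assume $L\ge1$. For $i\ne j$, let $h=(\mu_i-\mu_j+\varepsilon)_++D/L\le2D$. For each multiple $p\in[0,1]$ of $1/\lceil L\rceil$, let $\lambda^{i,j,p}$ be obtained from $\mu$ by lowering $\mu_i$ by $ph$ and raising $\mu_j$ by $(1-p)h$. Arm $i$ is not $\varepsilon$-good under this alternative.

Let $Z_{n,a}$ be the sum of the $\mu$-centered rewards of arm $a$ before round $n$. The log-likelihood ratio of $\mu$ to $\lambda^{i,j,p}$ is

$$\tfrac{h^2}2\big(p^2N_{n,i}+(1-p)^2N_{n,j}\big)+ph\,Z_{n,i}-(1-p)h\,Z_{n,j}.$$

With $p^*=N_{n,j}/(N_{n,i}+N_{n,j})$, the bracket equals

$$(1/N_{n,i}+1/N_{n,j})^{-1}+(p-p^*)^2(N_{n,i}+N_{n,j}),$$

and it is zero if both counts vanish. So for $n\le ML/D^2$ and each $i$, some choice of $(j,p)$ makes the first term of the log-likelihood ratio at most $G_\varepsilon(N_n,i)+O(1)$.

By Kolmogorov's maximal inequality for martingales, outside an event of probability $16KML^{-1/3}$ we have $|Z_{n,a}|\le L^{2/3}/(4D)$ for all $a$ and all $n\le ML/D^2$. On the rest of the event in the statement, some alternative $\lambda^{\hat\imath,j,p}$ has log-likelihood ratio at most $L-L^{2/3}/2+O(1)$ at time $\tau$.

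For each of the $O(L)$ alternatives, a change of measure and the PAC property bound the corresponding probability by

$$\delta\,e^{L-L^{2/3}/2+O(1)}=O\big(e^{-L^{2/3}/2}\big).$$

Summing these bounds concludes. $\square$

### E.2 Proof of Corollary 1

Part (a) follows from Theorem 1, since $\beta=1225\sqrt L$ and $\log(1/\gamma)=(\log L)/12$ for large $L$.

For (b), Lemma 9 and (11) show that every $(\varepsilon,\delta)$-PAC stopping time satisfies $\mathbb P(\tau\le b'L)\to0$ whenever $b'<T_\varepsilon$. Together with (a), this gives $\tau_{\varepsilon,\delta}/L\to T_\varepsilon$ in probability. As $T_\varepsilon$ is strictly decreasing in $\varepsilon$, the first claim follows.

For the converse, stop at round $n$ if the reported bound is at most $\varepsilon$, and never stop otherwise. This rule is $(\varepsilon,\delta)$-PAC and $b<T_\varepsilon$, so it stops with vanishing probability. $\square$

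### E.3 Proof of Theorem 2

For $i\in\{1,2\}$, let $\mu^{(i)}$ give mean $1/L$ to arm $i$ and mean $0$ to the other two arms. By (5), both instances have

$$T_\varepsilon=\frac{2s_3}{(\varepsilon+1/L)^2},\qquad 2s_3\approx11.66 .$$

This lies in $[3,12L^2]$ for $\varepsilon\in[0,1]$ and large $L$. Suppose that $\mathbb E[\tau_\varepsilon]\le(1+\omega)T_\varepsilon L$ on both instances for all $\varepsilon\in[0,1]$, where $\omega>0$. We show that $\omega\log L$ is bounded below.

*Step 1: an efficient stop has a clear favorite.* The function $y\mapsto\min_{j\ne i}(1/y_i+1/y_j)^{-1}$ has maximum $1/s_3$ on the simplex. At its unique maximizer, $y_i-y_j=(\sqrt2-1)/(2+\sqrt2)>1/10$.

Since $(\mu_i-\mu_j+\varepsilon)_+\le\varepsilon+1/L$, compactness gives an absolute $\zeta\in(0,1/100]$ such that, for any arm $i$,

$$\sum_aN_a\le(1+\zeta)T_\varepsilon L\ \text{ and }\ G_\varepsilon(N,i)\ge(1-\zeta)L\quad\Longrightarrow\quad N_i-\max_{j\ne i}N_j\ge T_\varepsilon L/10.\tag{12}$$

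*Step 2: most stops are efficient.* Call $\varepsilon$ *efficient* on a run if $\tau_\varepsilon\le(1+\zeta)T_\varepsilon L$ and $G_\varepsilon(N_{\tau_\varepsilon},\hat\imath_\varepsilon)>L-L^{2/3}$. By (11), this implies $\tau_\varepsilon\ge(1-L^{-1/3})T_\varepsilon L$.

By Lemma 9 with $M=12$, outside an event of probability $O(L^{-1/3})$, either $\varepsilon$ is efficient or $\tau_\varepsilon>(1+\zeta)T_\varepsilon L$. Taking expectations,

$$1+\omega\ge1-O(L^{-1/3})+\zeta\,\mathbb P\big(\tau_\varepsilon>(1+\zeta)T_\varepsilon L\big).$$

So each $\varepsilon$ is efficient with probability at least $1-\omega/\zeta-O(L^{-1/3})$.

*Step 3: the favorite cannot change.* Let $\varepsilon_k=(1.01^k-1)/L$ for $0\le k\le k_1$, where $k_1=O(\log L)$ is the last index with $\varepsilon_k\le1$. Take $L$ large enough that $L^{-1/3}\le\zeta$. If $\varepsilon_k$ and $\varepsilon_{k+1}$ are both efficient, then

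$$|\tau_{\varepsilon_k}-\tau_{\varepsilon_{k+1}}|\le(1.01^3-0.99)\,T_{\varepsilon_{k+1}}L<T_{\varepsilon_{k+1}}L/10.$$

By (12), the two recommendations coincide.

Under $\mu^{(i)}$, the recommendation at tolerance $0$ is $i$ with probability at least $1-\delta$. Efficiency of $\varepsilon_{k_1}$ implies $\tau_{\varepsilon_{k_1}}\le13L$. A union bound gives

$$\mathbb P_{\mu^{(i)}}\big(\tau_{\varepsilon_{k_1}}\le13L,\ \hat\imath_{\varepsilon_{k_1}}=i\big)\ge1-O(\omega\log L)-o(1)\qquad(i=1,2).$$

These two events are disjoint. However, the laws of the first $13L$ rounds under the two instances have Kullback–Leibler divergence at most $13/(2L)$. By Pinsker's inequality, the two probabilities sum to at most $1+o(1)$. Hence $\omega>a/\log L$ for an absolute $a>0$, which proves the first claim.

Finally, suppose that (3) holds, and take $L=e^{a/(3\alpha)}$ with $\alpha$ small. The first claim gives

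$$C_\alpha\ge\frac{2\alpha L-2}{\log(3+12L^2)}=e^{\Omega(1/\alpha)}.\qquad\square$$

## F Parameter-free sampling rules

### F.1 Proof of Theorem 3(a)

The pulled arm always has count at most $(v_1/v_K)\min_jN_{n,j}$. Hence $\min_jN_{n,j}\ge v_K(n-1)/(2Kv_1)$. So there is a deterministic round $n_1$ from which all the widths $\sqrt{7\log n}\,\sigma_n(i,j)$ are less than half of every positive difference between two means. Let $n_*=\max\{n_0,n_1\}$. It has finite mean by (8), and it does not depend on $\delta$.

At any round $n\ge n_*$:

- the empirical order is a correct ranking of the true means;
- an incorrect ranking triggers a replacement;
- a correct ranking does not.

The ranking is therefore constant and correct from round $n_*$ on, even when there are ties.

At these rounds, a pulled arm $\pi(k)$ has count at most $v_k(n-1)$. Thus $N_{n,\pi(k)}\le\max\{n_*,v_k(n-1)+1\}$. The counts sum to $n-1$, so for $n\ge1+n_*/v_K$ we have $N_{n,\pi(k)}\ge v_k(n-1)-K>0$ for every $k$.

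Since $1/v_1+1/v_k=\rho_Ks_k$, at such rounds

$$U_n(\pi(1))\le\max_{k\ge2}\Big\{-\Delta_k+\big(\sqrt{c_n}+\sqrt{7\log n}\big)\sqrt{\frac{2\rho_Ks_k}{n-1-K/v_K}}\Big\}.$$

By (7), this is at most $\varepsilon$ as soon as

$$n-1-K/v_K\ge\rho_KT_\varepsilon\big(\sqrt{c_n}+\sqrt{7\log n}\big)^2.$$

That holds for all $n$ beyond a deterministic time $(1+o(1))\rho_KT_\varepsilon L$. Therefore

$$\mathbb E[\tau_{\varepsilon,\delta}]\le(1+o(1))\rho_KT_\varepsilon L+2+\mathbb E[n_*]/v_K.\qquad\square$$

### F.2 Proof of Theorem 3(b)

The proportions of a parameter-free rule may be random and need not converge. The next lemma shows that this freedom gains nothing over a fixed allocation.

**Lemma 10.** *For every parameter-free sampling rule and every Gaussian instance, there is a vector $w$ in the simplex with the following property. For every tolerance $\varepsilon$ and every family of $(\varepsilon,\delta)$-PAC stopping rules,*

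$$r:=\limsup_{\delta\to0}\mathbb E[\tau]/L\ \ge\ 1/J_\varepsilon(w).$$

*Proof.* Let $W_n=N_{n+1}^\downarrow/n$. Let $Q_m$ be the law of $W_n$ when $n\in\{1,\dots,m\}$ is drawn independently with probability proportional to $1/n$. Let $Q$ be a weak limit point of $(Q_m)$, and let $w$ be its mean. Neither depends on $\varepsilon$.

Fix $\varepsilon$ and stopping rules with $r<\infty$. For $M\ge1$, set

$$\varphi=\min\{1/J_\varepsilon,M\},\qquad Z(y)=\#\{n\ge1:\ n\le y\,\varphi(W_n)\}.$$

Thus $Z(y)$ counts the $n\le My$ with $J_\varepsilon(N^\downarrow_{n+1})\le y$. Note that $J_\varepsilon(N^\downarrow_{n+1})$ is nondecreasing in $n$.

Take $y=L-L^{2/3}$. By Lemma 9 and (11), with probability tending to one, either $\tau>ML$ or $J_\varepsilon(N^\downarrow_\tau)>y$. In both cases $Z(y)\le\tau$. Since $Z(y)\le My$ always, we obtain $\limsup_{y\to\infty}\mathbb E[Z(y)]/y\le r$.

On the other hand,

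$$\int_1^m\frac{Z(y)}{y^2}\,dy\ \ge\sum_{M\le n\le m}\Big(\frac{\varphi(W_n)}n-\frac1m\Big).$$

Taking expectations and dividing by $\log m$ gives $\limsup_m\int\varphi\,dQ_m\le r$. The function $\varphi$ is bounded and continuous, so $\int\varphi\,dQ\le r$.

Letting $M\to\infty$ gives $\int J_\varepsilon^{-1}\,dQ\le r$. Since $1/J_\varepsilon$ is convex, Jensen's inequality concludes. $\square$

For $q>1$, take the instance $\Delta_k=q^{2k}$ and the tolerances $\varepsilon_k=q^{2k+1}$, for $k=2,\dots,K$. We have $\Delta_j+\varepsilon_k\ge\varepsilon_k$ for $j\le k$, and $\Delta_j+\varepsilon_k\ge q\varepsilon_k$ for $j>k$. So the following point is feasible in (1) at tolerance $\varepsilon_k$:

$$\varepsilon_k^2x_1=2(1+\sqrt{k-1}),\qquad\varepsilon_k^2x_j=2\Big(1+\frac1{\sqrt{k-1}}\Big)\ \ (2\le j\le k),\qquad\varepsilon_k^2x_j=\frac4{q^2}\ \ (j>k).$$

It gives $\varepsilon_k^2T_{\varepsilon_k}\le2s_k+4K/q^2$.

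Let $w$ be as in Lemma 10, and suppose that $1/J_{\varepsilon_k}(w)\le R\,T_{\varepsilon_k}$ for every $k$. Then

$$\frac1{w_1}+\frac1{w_k}\le R\,T_{\varepsilon_k}\frac{(\Delta_k+\varepsilon_k)^2}2\le R'\,s_k,\qquad R'=R(1+1/q)^2(1+K/q^2).$$

Hence $R'w$ is feasible in (4), so $R'\ge\rho_K$. For large $q$, this contradicts $R<\rho_K$. $\square$

## G Structured bandits

### G.1 Proof of Theorem 4(a)

*The algorithm.* Draw $V$ uniformly on $[0,1]$. For $k\ge1$, set

$$b_k=\lceil\sqrt L\,e^{k+V}\rceil,\qquad r_k=b_k^{-1/8},\qquad t_k=\frac{\sqrt K+\sqrt{2\log(2k^2/\delta)}}{\sqrt{b_k}}.$$

Phase $k$ has three steps.

1. Pull each arm $\lceil\sqrt{b_k}\rceil$ times. Let $y_k$ be the vector of averages of these rewards, rounded to the nearest point of $r_k\mathbb Z^K$.
2. Choose a pair $(w_k,i_k)$ that belongs to all the nonempty sets
$$\{(w,i):d_\varepsilon(y_k,w,i)\ge t_k+2r_k\},\qquad\varepsilon\ge0.$$
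If all these sets are empty, choose any pair.
3. Pull each arm $a$ another $\lceil b_kw_{k,a}\rceil$ times. Let $z_k$ be the vector of these new averages, with $0$ for an arm that is not pulled.

The choice in step 2 is possible. The sets increase with $\varepsilon$, and they are compact because $d_\varepsilon$ is upper semicontinuous in $w$. Only countably many inputs occur, so the choice is measurable. This sampling rule does not depend on $\varepsilon$.

At tolerance $\varepsilon$, stop after the first phase with $d_\varepsilon(z_k,w_k,i_k)>t_k$, and return $i_k$.

*Correctness.* Given the history before step 3, $b_k\|z_k-\mu\|_{w_k}^2$ is dominated by a $\chi^2_K$ variable. Gaussian concentration gives $\mathbb P(\|z_k-\mu\|_{w_k}>t_k)\le\delta/(2k^2)$. If $i_k$ is not $\varepsilon$-correct, then $d_\varepsilon(z_k,w_k,i_k)\le\|z_k-\mu\|_{w_k}$. A union bound over $k$ gives the PAC property.

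*Sample complexity.* Fix $\mu$, $\varepsilon$ and $\zeta>0$. Let $k_0$ be the first phase with $\sqrt L\,e^{k+V}\ge(1+\zeta)T_\varepsilon L$. For small $\delta$ we have $k\le\log b_k$, and hence $t_k+3r_k\le\sqrt{2/T_\varepsilon}$ for all $k\ge k_0$.

The function $d_\varepsilon(\cdot,w,i)$ is 1-Lipschitz for $\|\cdot\|_w\le\|\cdot\|_\infty$. Suppose that a phase $k\ge k_0$ has $\|y_k-\mu\|_\infty\le r_k$ and $\|z_k-\mu\|_{w_k}<r_k$. Then the set of step 2 is nonempty at $\varepsilon$, so it contains $(w_k,i_k)$. It follows that $d_\varepsilon(z_k,w_k,i_k)>t_k$.

These two conditions fail with probability at most $C\exp(-b_k^{1/4}/C)$, where $C$ depends only on $K$. So the phases after $k_0$ contribute $o(1)$ to $\mathbb E[\tau]$.

The first $k_0$ phases use $(1+o(1))\frac e{e-1}b_{k_0}$ samples. For small $\delta$, we have $b_{k_0}=\lceil(1+\zeta)T_\varepsilon L\,e^{V'}\rceil$ with $V'$ uniform on $[0,1]$, and $\mathbb E[e^{V'}]=e-1$. Thus $\limsup\mathbb E[\tau]/L\le e(1+\zeta)T_\varepsilon$. Let $\zeta\to0$. $\square$

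### G.2 Proof of Theorem 4(b)

*The instance.* Fix $q>1$, an integer $m\ge1$, and $0<\xi\le\min\{1/4,1/m,1/q\}$. In $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, take the following arms:

- $z_0=e_0$;
- $z_k=e_0-\xi^ke_k$, for $k=1,\dots,m$;
- the *probes* $q^{-k/2}(\pm e_1\pm\dots\pm e_k)$, for $k=1,\dots,m$ and all choices of signs.

For $k\ge1$, the arm $z_k$ and the probes of index $k$ form *level $k$*. Arm $a$ has mean $\langle a,\vartheta\rangle$ for an unknown $\vartheta\in\mathbb R^{m+1}$. The answers are the arms, and the loss is the gap. We consider $\vartheta=(1/\xi,1,\dots,1)$, for which $z_0$ is the best arm, and the tolerances $\varepsilon_l=\xi^{l+1/2}$ for $l=1,\dots,m$.

*Characteristic times.* Let $V_w=\sum_aw_aaa^\top$. The formula for the distance to a half-space, applied to the answer $z_0$, gives

$$T_\varepsilon\le\max_{a\ne z_0}\frac{2\|z_0-a\|^2_{V_w^{-1}}}{(\langle z_0-a,\vartheta\rangle+\varepsilon)^2}.$$

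Fix a small $\zeta>0$. Spread weight $1-2\zeta$ evenly over the probes of level $l$, spread weight $\zeta$ evenly over those of level $m$, and put weight $\zeta$ on $z_0$. Then $V_w$ is diagonal. Its entries $1,\dots,l$ are at least $(1-2\zeta)q^{-l}$, and all its diagonal entries are at least $\zeta q^{-m}$. At tolerance $\varepsilon_l$:

- the term of $z_k$ with $k\le l$ is at most $2q^l/(1-2\zeta)$;
- the term of $z_k$ with $k>l$ is at most $2\xi q^m/\zeta$;
- the terms of the probes vanish as $\xi\to0$.

Therefore

$$\limsup_{\xi\to0}T_{\varepsilon_l}\le2q^l.\tag{13}$$

Also $T_{\varepsilon_l}>0$, since every arm is $\varepsilon_l$-incorrect for some parameter.

*Information constraints.* Suppose that a tolerance-free rule has ratio $R$ at this instance. Let $\tau'_0=1$ and $\tau'_l=\min_{l'\ge l}\tau_{\varepsilon_{l'},\delta}$. At time $\tau'_l$, use the recommendation of an index attaining this minimum. The times $\tau'_l$ are nondecreasing in $l$, and the $l$-th pair is $(\varepsilon_l,m\delta)$-PAC.

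Define $p(j,k)$ so that $2Lq^kp(j,k)$ is the expected number of pulls of level $k$ in the rounds $\tau'_{j-1}\le n<\tau'_j$.

Let $\vartheta^{(l)}$ be $\vartheta$ with coordinate $l$ replaced by $-2\sqrt\xi$. Under $\vartheta^{(l)}$, the only $\varepsilon_l$-good arm is $z_l$. Under $\vartheta$, that arm is not $\varepsilon_l$-good. One pull of level $k\ge l$ has divergence at most $(1+2\sqrt\xi)^2q^{-k}/2$ between the two models, and every other pull has divergence zero.

The transportation inequality [20, Lemma 1] states that the expected divergence accumulated up to a stopping time is at least the binary divergence between the two probabilities of any event determined by that time. Apply it to the event that $\tau'_l$ is finite and its recommendation is not $z_l$. This event has probability at least $1-m\delta$ under $\vartheta$ and at most $m\delta$ under $\vartheta^{(l)}$, which gives the first inequality below. The second follows from $\tau'_l\le\tau_{\varepsilon_l,\delta}$ and (13):

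$$\sum_{j\le l\le k}p(j,k)\ge1-o(1),\qquad H_l:=\sum_{j\le l}\sum_kq^kp(j,k)\le(R+o(1))\,q^l.\tag{14}$$

Here $o(1)$ refers to $\delta\to0$ followed by $\xi\to0$, with $m$ and $q$ fixed.

*The bidding inequality.* Set $H_l=H_m$ for $l>m$. For every real $t$, we have $q^t\ge e\,t_+\log q$. Hence

$$\sum_{l\ge1}q^{-l}H_l=\sum_{j,k}\frac{q^{k-j+1}}{q-1}\,p(j,k)\ \ge\ \frac{e\log q}{q-1}\sum_{j,k}(k-j+1)_+\,p(j,k)=\frac{e\log q}{q-1}\sum_{l=1}^m\ \sum_{j\le l\le k}p(j,k).$$

By (14), the left-hand side is at most $(R+o(1))(m+1/(q-1))$, and the last double sum is at least $m-o(1)$. Therefore

$$R\ge\frac{e\,m\log q}{m(q-1)+1}-o(1).$$

The fraction tends to $e$ as $m\to\infty$ and then $q\to1$. For $R<e$, suitable choices of $q$, $m$ and $\xi$ give a contradiction. $\square$
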